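# Exact Risk of Probability Calibration with Shape-restricted Polynomial Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shape-restricted polynomial regression (RPR) calibrates classifier scores by least squares over monotone polynomials of degree at most $k$ whose coefficients have $\ell_1$ norm at most $\lambda$. Wang, Li and Dang proved its consistency when $k,\lambda\to\infty$ and $k/N\to0$, where $N$ is the training size. This paper determines its worst-case estimation error over all distributions, up to constants, for every $k,\lambda,N\ge1$, and shows that no estimator does better. There are three regimes, according to whether the largest absolute score is below, equal to or above one. For $k=\lambda=N$, the errors have orders $\log N/N$, $\log^2N/N$ and $N^{-2/3}$. When the score range meets $(-1,1)$, we also determine the worst-case total risk over every monotone Hölder class, again for every $k$, $\lambda$ and $N$. This gives necessary and sufficient conditions for RPR to attain the minimax rate.**

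***Index Terms*—Probability calibration, monotone polynomials, oracle inequality, minimax rate, effective dimension**

## I. Introduction

A binary classifier gives each input a score $S$, which is meant to be large when the label $Y\in\{0,1\}$ is likely to be 1. Suppose that $S$ has law $\mu$ on a fixed interval $I=[\underline s,\overline s]$ of positive length. Probability calibration is the estimation of the calibrating function
$$f(s)=\mathbb P\{Y=1\mid S=s\}$$
from i.i.d. copies $\{(s_n,y_n)\}_{n=1}^N$ of $(S,Y)$. The loss of an estimate $g$ is its excess Brier score $\|g-f\|^2=\int(g-f)^2\,d\mu$. By Jensen's inequality, this also bounds the squared calibration error $\mathbb E(\mathbb E[Y\mid g(S)]-g(S))^2$.

Wang, Li and Dang [1] introduced shape-restricted polynomial regression (RPR), a continuous and monotone estimate computed by semidefinite programming. It has two hyperparameters, the degree $k$ and the coefficient budget $\lambda$. Their main result [1, Theorem 4] is weak and strong consistency under
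$$\lambda_N\uparrow\infty,\qquad k_N\uparrow\infty,\qquad k_N/N\to0 .$$
Its proof treats continuous non-decreasing $f$.

We ask four things of a stronger guarantee.

(1) Universality. It places no condition on the law of the scores.

(2) Finite-sample validity. It holds for each $N$.

(3) Completeness. It covers every degree and every budget $\lambda\ge1$.

(4) Sharpness. A lower bound matches it, with no logarithmic gap.

This paper gives two such guarantees. First, Theorem 7 shows that the worst-case estimation error of RPR has order $D/N$ for an explicit effective dimension $D$. It assumes nothing about $f$ and implies the theorem of [1]. Second, Theorem 9 gives the exact order of the total risk over monotone Hölder classes. It identifies all rate-optimal choices of $(k,\lambda)$, and shows that $\log\lambda$ must grow at least as a power of $N$.

Section II discusses earlier results. Section III describes the estimator and the geometry of its function class. Section IV proves the theorems, Section V gives examples, and Section VI concludes.

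For $p(s)=\sum_\ell a_\ell s^\ell$ we write $|p|_1=\sum_\ell|a_\ell|$. This norm is submultiplicative. The empirical $L_2$ norm is $\|\cdot\|_N$, and $\mathbb I\{\cdot\}$ is the indicator. The BV norm of a function is its supremum norm plus its total variation, and $\mathcal B(V)$ is the BV ball of radius $V$ on $I$. With independent uniform signs $\sigma_n$, we put
$$\operatorname{Rad}\mathcal G=\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1N\sum_{n=1}^N\sigma_ng(s_n).$$
Positive constants $c,C$ may change from line to line. They, and the constants in $\lesssim$ and $\asymp$, depend only on $I$ and, when a Hölder class is involved, on its parameters.

## II. Related work

### A. Guarantees for calibration methods

*1) Polynomial methods:* Wang and Liu [2] extended consistency to multivariate Bernstein polynomials. Ciosek et al. [3] used polynomials of logarithmic degree for the analytic calibrating functions of perturbed predictors.

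*2) Binning and isotonic methods:* Sun, Song and Hero [4] obtained risk $\tilde O(N^{-2/3})$ for uniform-mass binning under regularity conditions. Li and Yang [5] found minimax rates for many related monotone recalibration problems, which reduce to $N^{-2/3}$ for a single problem. Rossellini et al. [6] gave a distribution-free bound on the expected calibration error of isotonic regression, which is a different loss from ours.

### B. Constrained least squares

Standard theory gives three bounds on the estimation error of RPR. The linear dimension gives $k/N$, and monotonicity gives $N^{-2/3}$ [7], [8]. If $I\subset[-1,1]$, the budget gives $\lambda\sqrt{\log(ek)/N}$; compare [9]. Much finer results are known for isotonic regression [10], [11]. In the Gaussian sequence model, minimax rates under bounded convex constraints are characterized by local entropy [12], which must then be computed for the class at hand. The minimax exponents for smoothness classes are classical [13].

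### C. Approximation by restricted polynomials

DeVore [14] proved the Jackson theorem for monotone polynomials. Integrating a Jackson-type kernel to obtain a polynomial step is a standard device of that field [15]. Local expansion on dyadic intervals is familiar for Laplace transforms; compare the entropy bounds in [16]. We use both devices. The size of monomial coefficients is studied for Müntz approximation in [17] and for interpolation in [18].

### D. Comments and challenge

TABLE I. BOUNDS ON THE ESTIMATION ERROR OF RPR

| Source | Bound | Sharp for all $(k,\lambda,N)$ |
|---|---|---|
| Proof in [1] | $\sqrt{k\log N/N}$ | no |
| General theory [7], [8] | $\min\{k/N,N^{-2/3}\}$ | no |
| $\ell_1$ bound, $I\subset[-1,1]$ | $\lambda\sqrt{\log(ek)/N}$ | no |
| Theorem 7 | $D/N$ | yes |

Each general bound uses only part of the constraints. For scores in $[0,1]$, even their minimum can be too large by a factor of order $N^{1/3}/\log^2N$. We know of no earlier result that is sharp for the constraints jointly. The main difficulty is the lower bound, which needs a family of polynomials of the right dimension satisfying all constraints at once.

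## III. Methodology

For an integer $k\ge1$ and a real $\lambda\ge1$, let
$$\mathcal F_{k,\lambda}=\{p:\ \deg p\le k,\ |p|_1\le\lambda,\ \ p'\ge0\text{ and }0\le p\le1\text{ on }I\}.$$
This class is compact and convex. The RPR estimate $\hat f_N$ is any measurable minimizer of $\sum_n(p(s_n)-y_n)^2$ over it. Let $f^*$ minimize $\|p-f\|$ over the same class. The estimation error of $g$ is
$$\mathcal E(g)=\|g-f\|^2-\|f^*-f\|^2 .$$

Put $\rho=\max\{|\underline s|,|\overline s|\}$. For real $k,L>0$, define
$$d(k,L)=\begin{cases}\min\{k,L\},&\rho<1,\\ L\log(1+k/L),&\rho=1,\\ k,&\rho>1.\end{cases}\tag{1}$$
This function is non-decreasing in each argument and homogeneous of degree one. It satisfies $(\log2)\min\{k,L\}\le d(k,L)\le k$.

We will use the following fact. For some $C_I\ge1$ and all $n\ge1$,
$$\deg p\le n,\quad \sup_I|p|\le1\quad\Longrightarrow\quad |p|_1\le e^{C_In}.\tag{2}$$
Indeed, the coefficients of $p$ in the Chebyshev basis of $I$ are bounded by 2. By the three-term recurrence, the $i$-th basis polynomial has $|\cdot|_1$ norm at most $C^i$.

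The next two lemmas show, from above and from below, that (1) is the right dimension.

**Lemma 1.** *Let $n\ge1$ be an integer.*

*(a) There is a linear space $\mathcal V$ with $\dim\mathcal V\le Cd(k,n)$ and $\mathcal F_{k,\lambda}\subset\mathcal V+\mathcal B(C\lambda e^{-cn})$.*

*(b) Let $\rho=1$ and let $j_1\ge1$ be an integer. The functions $p(s)\,\mathbb I\{|s|<1-2^{-j_1}\}$, $p\in\mathcal F_{k,\lambda}$, lie in $\mathcal V'+\mathcal B(C\lambda e^{-cn})$ for a linear space with $\dim\mathcal V'\le2(n+1)j_1$.*

*Proof of Lemma 1.* By linearity, it suffices to approximate each $s^\ell$, $\ell\le k$, with BV error $Ce^{-cn}$. If $k\le n$ or $\rho>1$, part (a) holds with the polynomials of degree at most $k$. If $\rho<1$, it holds with those of degree at most $n$, because $s^\ell$ has BV norm at most $3\rho^\ell$.

Let $\rho=1$. We treat $[0,1]$, and $[-1,0)$ follows by reflection. For $j\ge0$, let $I_j=[1-2^{-j},1-2^{-j-1})$, with midpoint $z_j$. On the complex disc $|z-z_j|\le2^{-j-1}$ we have $|z|\le1-2^{-j}/4$ and $|z^\ell-1|\le\ell|z-1|\le2\ell2^{-j}$. Cauchy's estimates for $z^\ell$ and $z^\ell-1$ give
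$$s^\ell=\sum_{i\ge0}b_i\,[2^{j+1}(s-z_j)]^i,\qquad |b_i|\le w_j:=\min\{e^{-\ell2^{-j}/4},\,2\ell2^{-j}\}\quad(i\ge1).$$
The bracket is at most $1/2$ in absolute value on $I_j$. Hence the sum over $i>n$, extended by zero outside $I_j$, has BV norm at most $5w_j2^{-n}$. Splitting at $2^j=\ell$ shows that $\sum_jw_j\le C$, uniformly in $\ell$. Taking piecewise polynomials of degree at most $n$ on $I_0,\dots,I_{j_1-1}$ proves (b).

For (a) with $k>n$, take $j_1=\lceil\log_2(6k/n)\rceil$ and add the piece $[1-2^{-j_1},1]$. There expand $s^\ell=\sum_i\binom\ell i(s-1)^i$. Each term with $i>n$ is monotone and bounded by $(ek2^{-j_1}/i)^i\le2^{-i}$. The total dimension is at most $2(n+1)(j_1+1)\le Cn\log(1+k/n)$. □

**Lemma 2.** *There are constants $c_2\in(0,1]$ and $C_2$ with the following property. For real $k,L\ge1$ and an integer $1\le m\le\max\{1,c_2d(k,L)\}$, there exist distinct $x_1,\dots,x_m\in I$ and polynomials $\phi_1,\dots,\phi_m$ of degree at most $k$ such that:*

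*(i) on $I$, $|\phi_j|\le1$, $\phi_j'\ge0$ and $\sum_j\phi_j'\le C_2k$;*

*(ii) $|\phi_j|_1\le C_2e^L$;*

*(iii) for each $\theta\in\{-1,1\}^m$ there are $b_j(\theta)\in[-4,4]$ with $\sum_jb_j(\theta)\phi_j(x_i)=\theta_i$ for all $i$.*

*Proof of Lemma 2.* The substitution $\phi(s)\mapsto-\phi(-s)$ lets us assume $\overline s=\rho$. For $m=1$ take $\phi_1=1$. Since $d(k,L)\le k$, by decreasing $c_2$ we may assume that $k$ exceeds any given constant.

It suffices to construct at least $c\,d(k,L)$ pairs $(x_j,\phi_j)$ satisfying (i), (ii) and
$$\sum_j\big|\phi_j(x_i)-\mathbb I\{j\le i\}\big|\le\tfrac14\quad\text{for all }i.\tag{3}$$
The first $m$ pairs inherit these properties. With $v_0=0$, the map $\mathbf v\mapsto\big(\sum_j(v_j-v_{j-1})\phi_j(x_i)\big)_i$ then differs from the identity by at most $1/2$ in the $\ell_\infty$ operator norm. So $\theta$ has a preimage with $\|\mathbf v\|_\infty\le2$. This gives (iii), which forces the $x_i$ to be distinct.

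(1) *One step.* Let $n$ be odd and let $T_n$ be the Chebyshev polynomial. For $t\in[1/2,3/4]$, put
$$\kappa_t(u)=\left(\frac{T_n(u-t)}{n(u-t)}\right)^4\left(1-\frac{(u-t)^2}{t^2}\right)^n,\qquad \Phi_t(u)=\frac{\int_0^u\kappa_t}{\int_0^1\kappa_t}.$$
On $[0,1]$ the second factor of $\kappa_t$ lies in $[0,1]$. Since $|T_n(x)|=|\sin(n\arcsin x)|$, the first factor is at most $16(1+n|u-t|)^{-4}$. For $|u-t|\le1/(4n)$, the two factors are at least $(2/\pi)^4$ and $3/4$. Therefore
$$0\le\Phi_t'(u)\le Cn(1+n|u-t|)^{-4},\qquad u\in[0,1].\tag{4}$$
The polynomial $\Phi_t$ maps $[0,1]$ onto itself, has degree at most $6n$, and is divisible by $u^n$. By (2), $|\Phi_t|_1\le e^{C_0n}$ for an absolute constant $C_0$.

Integrate (4) over $[0,u]$ if $u\le t$, and over $[u,1]$ otherwise. This gives
$$\big|\Phi_t(u)-\mathbb I\{u>t\}\big|\le Cu(1-u)(1+n|u-t|)^{-3}.\tag{5}$$
For $u\in[1/8,7/8]$, the factor $u(1-u)$ is bounded below. For other $u$, we used that $|u-t|\ge1/8$ and that the range of integration has length $\min\{u,1-u\}$.

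(2) *Several steps.* Given an integer $m_0\ge1$, let $n$ be the least odd integer with $n\ge Am_0$, where $A\ge1$. Then $n\le3Am_0$. Put
$$t_i=\frac12+\frac{2i-1}{8m_0},\qquad \xi_i=\frac12+\frac{2i}{8m_0},\qquad 1\le i\le m_0.$$
By (4), $\sum_i\Phi_{t_i}'\le Cn$ on $[0,1]$. If $u$ is one of the $\xi_i$, or lies in $[0,1]\setminus(1/2,3/4)$, then (5) gives
$$\sum_i\big|\Phi_{t_i}(u)-\mathbb I\{u>t_i\}\big|\le 2Cu(1-u)\sum_{l\ge1}\Big(\frac{A(2l-1)}8\Big)^{-3}\le\frac{u(1-u)}4,\tag{6}$$
once $A$ is fixed as a large absolute constant.

(3) *Change of variable.* If $\rho<1$, let $q=1$ and $u_0(s)=(s-\underline s)/(\overline s-\underline s)$. If $\rho\ge1$, let
$$u_0(s)=\Big(\frac{\rho+s}{2\rho}\Big)^q,\qquad\text{so that}\qquad |u_0|_1=\Big(\frac{\rho+1}{2\rho}\Big)^q.$$
Here $q$ is a fixed integer so large that $u_0(\underline s)\le1/2$ and, when $\rho>1$, also $|u_0|_1\le e^{-C_0}$. Put $u_j=u_0^{3^j}$. Each $u_j$ is increasing on $I$, with $[1/2,1]\subset u_j(I)\subset[0,1]$.

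Take $m_0=\lceil c_0k\rceil$ if $\rho>1$, and $m_0=\lceil c_0\min\{k,L\}\rceil$ otherwise. For small $c_0$ and large $k$, we have $6nq\le k$. If $\rho\ne1$, let $j_0=1$. If $\rho=1$, let $j_0$ be the largest integer with $6nq3^{j_0-1}\le k$. Define
$$\phi_{ji}=\Phi_{t_i}\circ u_j,\qquad x_{ji}=u_j^{-1}(\xi_i)\in I,\qquad 0\le j<j_0,\quad1\le i\le m_0,$$
and order the pairs $(j,i)$ lexicographically.

There are $m_0j_0\ge c\,d(k,L)$ pairs. For $\rho=1$ this holds because $n\le CL$ implies $j_0\ge c\log(2+k/L)$. All degrees are at most $k$, and $\sum\phi_{ji}'\le Cn\sum_{j<j_0}3^j\le Ck$. This proves (i).

If $\rho>1$, divisibility by $u^n$ gives $|\phi_{0i}|_1\le e^{C_0n}|u_0|_1^n\le1$. If $\rho=1$, then $|u_j|_1=1$. If $\rho<1$, only the fixed polynomial $u_0$ occurs. In these last two cases
$$|\phi_{ji}|_1\le e^{Cn}\le e^{3AC(c_0L+1)},$$
with $C$ independent of $c_0$. A small $c_0$ gives (ii).

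Finally, at $x_{ji}$ we have $u_{j'}\ge2^{-1/3}>3/4$ for $j'<j$, and $u_{j'}\le(3/4)^3<1/2$ for $j'>j$. Thus (6) applies to every $u_{j'}$, and $u_{j'}>t_{i'}$ exactly when $(j',i')\le(j,i)$. The sum in (3) is therefore at most
$$\frac14\sum_{j'}u_{j'}(1-u_{j'})\le\frac14\sum_{j'}(u_{j'}-u_{j'+1})\le\frac14 .\qquad\square$$

## IV. Theoretical analysis

Subsection A determines the approximation error, and Subsection B collects the statistical tools. Subsections C and D determine the estimation error and the total risk.

### A. Exact flexibility

Fix $\beta,M>0$ and put $r=\lceil\beta\rceil-1$. Let $\mathcal H_\beta$ consist of the non-decreasing $f:I\to[0,1]$ whose derivatives of orders $1,\dots,r$ are bounded by $M$ and which satisfy $|f^{(r)}(s)-f^{(r)}(s')|\le M|s-s'|^{\beta-r}$. Write
$$\Lambda=\log(e\lambda),\qquad K=\min\{k,\Lambda\}.$$

**Theorem 3.** *If $I$ meets $(-1,1)$, then $\sup_\mu\sup_{f\in\mathcal H_\beta}\|f^*-f\|\asymp K^{-\beta}$.*

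*Proof of Theorem 3.* (i) *Upper bound.* DeVore's theorem [14] states that, for non-decreasing $f\in C^r(I)$ and $n>r$, some non-decreasing polynomial $p$ of degree at most $n$ satisfies $\sup_I|p-f|\le Cn^{-r}\omega(f^{(r)},1/n)$. Here $\omega$ is the modulus of continuity.

Take $n=\lfloor\min\{k,C_I^{-1}\log\lambda\}\rfloor$. If $n\le r$, then $K$ is bounded and the claim is trivial. Otherwise $n\ge cK$, and $\epsilon:=\sup_I|p-f|\le CK^{-\beta}$. The polynomial $(p+\epsilon)/(1+2\epsilon)$ takes values in $[0,1]$ and is within $2\epsilon$ of $f$. By (2), it belongs to $\mathcal F_{k,\lambda}$.

(ii) *Lower bound.* Fix a compact interval $I'\subset I\cap(-1,1)$ of positive length. Let $s_0$ be its midpoint and $\rho'=\max_{I'}|s|$. Fix a smooth non-decreasing $\Theta$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For an integer $n\ge1$, put
$$w=\epsilon_1/n,\qquad \eta=\epsilon_2w^\beta,\qquad f(s)=\eta\,\Theta((s-s_0)/w).$$
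For small constants $\epsilon_1,\epsilon_2$, we have $f\in\mathcal H_\beta$.

Suppose that $\deg p\le n$ and $\sup_{I'}|p-f|\le\eta/4$. Bernstein's inequality gives $|p'|\le Cn\eta$ on the middle half of $I'$, whereas $p(s_0+w)-p(s_0)\ge\eta/2$. This is impossible for small $\epsilon_1$. By the Hahn–Banach theorem, some signed measure $\nu$ on $I'$ of total variation one annihilates the polynomials of degree at most $n$ and has $\int f\,d\nu\ge\eta/4$.

Choose $n=\min\{k,\lceil C_1\Lambda\rceil\}$ and let $g\in\mathcal F_{k,\lambda}$. If $n=k$, then $\int g\,d\nu=0$. Otherwise, for a large constant $C_1$,
$$\Big|\int g\,d\nu\Big|\le\lambda(\rho')^n\le(\rho')^{n/2}\le\eta/8 .$$
With $\mu=|\nu|$, we obtain $\|g-f\|\ge\int(f-g)\,d\nu\ge\eta/8\ge cK^{-\beta}$. □

### B. Statistical tools

The next three lemmas adapt standard arguments.

**Lemma 4.** *Let $f_0:I\to[0,1]$ be measurable and $t_0>0$. Suppose that, for every sample and every $t\ge t_0$,*
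$$\operatorname{Rad}\{g-f_0:\ g\in\mathcal F_{k,\lambda},\ \|g-f_0\|_N\le t\}\le t\,t_0 .$$
*Then for each $x>0$, with probability at least $1-e^{-x}$,*
$$\mathcal E(\hat f_N)\le C\big(t_0^2+\|f^*-f_0\|^2+x/N\big).$$

*Proof of Lemma 4.* We use the following case of [7, Theorem 3.3]. Let a class of $[-1,1]$-valued functions satisfy $\operatorname{Var}h\le T(h)\le4\mathbb Eh$ for some functional $T$. Let $\psi>0$ be non-decreasing, with $\psi(z)/\sqrt z$ non-increasing and $\psi(z)\ge4\,\mathbb E\operatorname{Rad}\{h:T(h)\le z\}$. Let $z^*=\psi(z^*)$. Then, with probability at least $1-e^{-x}$, every $h$ with non-positive sample mean has $\mathbb Eh\le C(z^*+x/N)$.

For $b\ge\|f^*-f_0\|$, let $\mathcal G_b=\{g-f_0:g\in\mathcal F_{k,\lambda},\ \|g-f_0\|\le b\}$ and $R=\mathbb E\operatorname{Rad}\mathcal G_b$. Symmetrization and contraction give $\mathbb E\sup_{h\in\mathcal G_b}\|h\|_N^2\le b^2+4R$. The hypothesis then yields $R\le t_0(t_0+b+2\sqrt R)$, so $R\le6t_0^2+2t_0b$.

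Apply the cited result to $h_g=(g(s)-y)^2-(f^*(s)-y)^2$, with $T(h_g)=4\|g-f^*\|^2$. The variance condition holds because convexity gives $\|g-f^*\|^2\le\mathcal E(g)=\mathbb Eh_g$. By contraction, we may take
$$\psi(z)=8\big(6t_0^2+t_0\sqrt z+2t_0\|f^*-f_0\|\big).$$
Its fixed point is at most $C(t_0^2+\|f^*-f_0\|^2)$. □

**Lemma 5.** *Let $\mathcal G\subset\mathcal V+\mathcal B(V)$ for a linear space $\mathcal V$, and let $\|g\|_N\le t$ on $\mathcal G$. For a large absolute constant $C$, we have $\operatorname{Rad}\mathcal G\le t\,t_0$ whenever $t\ge t_0>0$ and*
$$Nt_0^2\ge C\big(\dim\mathcal V+(V^2N)^{1/3}\big).$$

*Proof of Lemma 5.* Identify functions with their values on the sample, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. By Cauchy–Schwarz, $\operatorname{Rad}(\Pi\mathcal G)\le t\sqrt{\dim\mathcal V/N}$.

Monotone $[0,1]$-valued functions have $\epsilon$-entropy at most $C/\epsilon$ in $L_2$ of any probability measure [8, Theorem 2.7.5]. By the Jordan decomposition, $\mathcal B(V)$ has entropy at most $CV/\epsilon$. The same bound holds for $(\mathrm{Id}-\Pi)\mathcal G\subset(\mathrm{Id}-\Pi)\mathcal B(V)$, which has radius at most $t$. Dudley's integral bounds its Rademacher average by $C\sqrt{Vt/N}$. Under the stated conditions, each of the two bounds is at most $tt_0/2$. □

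**Lemma 6.** *Let $\mu$ be uniform on distinct points $x_1,\dots,x_m$, with $m\le N$. Let $\delta=c_1\sqrt{m/N}$, where $0<c_1\le1/25$. Suppose that $g_\theta(x_i)=a_i+\delta\theta_i\in[1/4,3/4]$ for all $\theta\in\{-1,1\}^m$.*

*(a) For every estimator $\tilde f$, some choice $f=g_\theta$ gives $\mathbb E\|\tilde f-f\|^2\ge\delta^2/4$.*

*(b) If all $g_\theta$ belong to $\mathcal F_{k,\lambda}$ and $f(x_i)=a_i$ for all $i$, then $\mathbb E\|\hat f_N-f\|^2\ge\delta^2/625$.*

*Proof of Lemma 6.* (a) This is Assouad's argument [19]. Two sample laws that differ in one sign have Kullback–Leibler divergence at most $\frac Nm\cdot\frac{(2\delta)^2}{3/16}\le\frac12$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\theta$, the sign of $\tilde f(x_i)-a_i$ thus misses $\theta_i$ with probability at least $1/4$. Each miss costs at least $\delta^2/m$.

(b) Let $Z_i=N^{-1}\sum_n(y_n-f(s_n))\mathbb I\{s_n=x_i\}$. Then
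$$\frac3{16mN}\le\mathbb EZ_i^2\le\frac1{4mN},\qquad \mathbb EZ_i^4\le3(\mathbb EZ_i^2)^2+\frac1{mN^3}\le\frac4{(mN)^2}.$$
Hölder's inequality gives $\mathbb E|Z_i|\ge(\mathbb EZ_i^2)^{3/2}(\mathbb EZ_i^4)^{-1/2}\ge1/(25\sqrt{mN})$. Compare the empirical risks of $\hat f_N$ and $g_\theta$, where $\theta_iZ_i=|Z_i|$. This gives
$$2\sum_iZ_i(\hat f_N-f)(x_i)\ge2\delta\sum_i|Z_i|-\delta^2 .$$
The right side has mean at least $\delta\sqrt{m/N}/25$. By Cauchy–Schwarz, the left side has mean at most $\sqrt{m/N}\,(\mathbb E\|\hat f_N-f\|^2)^{1/2}$. □

### C. Exact universal rate

Let $J=\log(ek)$ if $\rho=1$, and $J=1$ otherwise. Define the effective dimension $D$ by
$$L_*=\log\Big(e+\frac{\lambda^2N}{J^3}\Big),\qquad D=\min\{N^{1/3},\,d(k,L_*)\}.\tag{7}$$
The factor $J$ matters only for extremely large degrees. If $\rho\neq1$ or $\log(ek)\le N^{1/4}$, then $L_*\asymp\log(e\lambda N)$.

**Theorem 7.** *Let $k,\lambda,N\ge1$.*

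*(a) For every distribution of $(S,Y)$ and every $x>0$, with probability at least $1-e^{-x}$,*
$$\|\hat f_N-f\|^2\le\min_{g\in\mathcal F_{k,\lambda}}\|g-f\|^2+C\,\frac{D+x}N .$$

*(b) For every estimator $\tilde f$, there is a distribution with $f\in\mathcal F_{k,\lambda}$ and $\mathbb E\|\tilde f-f\|^2\ge cD/N$.*

*Consequently, with suprema over all distributions of $(S,Y)$,*
$$\sup\mathbb E\,\mathcal E(\hat f_N)\ \asymp\ \inf_{\tilde f}\,\sup\mathbb E\,\mathcal E(\tilde f)\ \asymp\ D/N .$$

*Proof of Theorem 7.* Write $Q=\lambda^2N/J^3$.

(a) We apply Lemmas 4 and 5 with $f_0=f^*$ in two ways. First, $\mathcal F_{k,\lambda}-f^*\subset\mathcal B(3)$, so $Nt_0^2=CN^{1/3}$ is admissible.

Second, Lemma 1(a) with $n=\lceil L_*/c\rceil$ gives $\mathcal F_{k,\lambda}-f^*\subset\mathcal V+\mathcal B(V)$, where $\dim\mathcal V\le Cd(k,L_*)$ and $V=C\lambda/(e+Q)$. Moreover,
$$(V^2N)^{1/3}\le CJ\le Cd(k,1)\le Cd(k,L_*).$$
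So $Nt_0^2=Cd(k,L_*)$ is also admissible. The smaller choice proves (a).

(b) Let $m=\max\{1,\lfloor c_2D/4\rfloor\}$, so that $cD\le m\le N^{1/3}$. Take $L=1$ if $\rho>1$, and $L=\max\{1,L_*/4\}$ otherwise. Then $d(k,L)\ge D/4$, and Lemma 2 applies. We claim that
$$e^Lm^{3/2}\le C\lambda\sqrt N.\tag{8}$$
This is clear when $L=1$. Otherwise $\rho\le1$ and $Q>1$, and $m\le JL_*$ by (1). Hence
$$e^Lm^{3/2}\le J^{3/2}(e+Q)^{1/4}\log^{3/2}(e+Q)\le CJ^{3/2}Q^{1/2}=C\lambda\sqrt N .$$

With $\delta=c_1\sqrt{m/N}$, define
$$g_\theta=\frac12+\delta\sum_{j=1}^m\big(4+b_j(\theta)\big)\phi_j .$$
The weights $4+b_j(\theta)$ lie in $[0,8]$. So $g_\theta$ is non-decreasing, and $|g_\theta-1/2|\le8m\delta\le8c_1$ on $I$. By (8), $|g_\theta|_1\le1/2+Cc_1\lambda$. For small $c_1$, every $g_\theta$ therefore belongs to $\mathcal F_{k,\lambda}$ and takes values in $[1/4,3/4]$. By Lemma 2(iii), $g_\theta(x_i)=a_i+\delta\theta_i$ with $a_i$ independent of $\theta$. Lemma 6(a) proves (b).

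The last assertion follows from (b) and from integrating the tail bound in (a). □

The theorem of [1] follows, without its condition $k_N/N\to0$. Let $f^\uparrow$ be the $L_2(\mu)$ projection of $f$ onto the closed convex set of non-decreasing $[0,1]$-valued functions. Thus $f^\uparrow=f$ when $f$ is non-decreasing.

**Corollary 8.** *If $k_N\to\infty$ and $\lambda_N\to\infty$, then for every distribution $\|\hat f_N-f^\uparrow\|^2\to0$ almost surely and in mean.*

*Proof of Corollary 8.* Interpolate $f^\uparrow$ linearly on nested finite grids that contain the endpoints of $I$, and whose union is dense and contains all discontinuities of $f^\uparrow$. The interpolants converge pointwise, hence in $L_2(\mu)$. Each is a uniform limit of its Bernstein polynomials, which preserve monotonicity and range. Therefore $\|f^*-f\|\to\|f^\uparrow-f\|$.

Theorem 7(a) with $x=2\log N$ and the Borel–Cantelli lemma give $\mathcal E(\hat f_N)=O(N^{-2/3})$ almost surely. Now use $\|\hat f_N-f^\uparrow\|^2\le\|\hat f_N-f\|^2-\|f^\uparrow-f\|^2$ and bounded convergence. □

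### D. Exact risk and optimal tuning

Let $\bar k=\min\{k,N^{1/3}\}$.

**Theorem 9.** *Suppose that $I$ meets $(-1,1)$. For all $k,\lambda,N\ge1$,*
$$\sup_\mu\sup_{f\in\mathcal H_\beta}\mathbb E\|\hat f_N-f\|^2\ \asymp\ \min\{k,\log(e\lambda)\}^{-2\beta}+\frac{d\big(\bar k,\log(e\lambda)\big)}N .\tag{9}$$

*Proof of Theorem 9.* (i) *Upper bound.* Put $L_1=\Lambda+\log N$. By (1), $d(\bar k,L_1)\le d(\bar k,\Lambda)+\log^2(eN)$. Since $d(\bar k,\Lambda)\ge c\min\{K,N^{1/3}\}$, the right side of (9) is at least
$$c\min\{N^{-2/3},N^{-2\beta/(2\beta+1)}\}\ge c\log^2(eN)/N .$$
In view of Theorem 3, it suffices to prove
$$\mathbb E\,\mathcal E(\hat f_N)\le C\Big(\|f^*-f\|^2+\frac{d(\bar k,L_1)+\log(eN)}N\Big).\tag{10}$$
We have $L_*\le2L_1$. Hence $D\le Cd(\bar k,L_1)$ if $\rho\ne1$, if $k\le N^{1/3}$, or if $L_1\ge N^{1/3}$. In these cases Theorem 7 gives (10).

There remains the case $\rho=1$ and $L_1<N^{1/3}<k$. Put
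$$V=(L_1^3/N)^{1/2},\qquad j_1=\Big\lceil\frac{\log_2(1/V)}{\min\{\beta,1\}}\Big\rceil\le C\log\Big(1+\frac{N^{1/3}}{L_1}\Big).$$
On each end interval $E_\pm=\{s\in I:\pm s\ge1-2^{-j_1}\}$, the function $f$ varies by at most $MV$. For $g\in\mathcal F_{k,\lambda}$, define $\tilde g$ by clipping $g$ to $[\min_{E_\pm}f,\max_{E_\pm}f]$ on each nonempty $E_\pm$, and leaving it unchanged elsewhere. Then $\tilde g$ lies between $f$ and $g$. So $\|g-f\|_N\le t$ implies $\|\tilde g-f\|_N\le t$ and $\|g-\tilde g\|_N\le t$.

On $E_\pm$, the function $\tilde g-f$ has BV norm at most $CV$. Elsewhere apply Lemma 1(b) with $n=\lceil L_1/c\rceil$, for which $\lambda e^{-cn}\le V$, and adjoin the restriction of $f$ to the linear space. This shows that all the functions $\tilde g-f$ lie in $\mathcal V+\mathcal B(CV)$, where
$$\dim\mathcal V\le2(n+1)j_1+1\le Cd(\bar k,L_1).$$
Also $(V^2N)^{1/3}=L_1\le Cd(\bar k,L_1)$, so Lemma 5 controls this part.

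The remainder $g-\tilde g$ is non-decreasing on each $E_\pm$ and zero elsewhere. For a standard Gaussian vector $\mathbf z\in\mathbb R^l$, it is known [20] that
$$\mathbb E\big(\sup\{\langle\mathbf z,\mathbf v\rangle:\ v_1\le\dots\le v_l,\ \|\mathbf v\|_2\le1\}\big)^2=\sum_{i=1}^l\frac1i .$$
Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones, so the remainders contribute at most $Ct\sqrt{\log(eN)/N}$. Lemma 4 therefore applies with $f_0=f$ and $Nt_0^2=C(d(\bar k,L_1)+\log(eN))$. This proves (10).

(ii) *Lower bound.* Theorem 3 gives the first term of (9). For the second, let
$$f_{\rm lin}(s)=\tfrac12+\tau s,\qquad \tau=\frac{\min\{M/2,1/8\}}{1+2\rho}.$$
This function belongs to $\mathcal H_\beta$ and takes values in $[3/8,5/8]$. Apply Lemma 2 with parameters $(\bar k,\Lambda)$ and $m=\max\{1,\lfloor c_2d(\bar k,\Lambda)\rfloor\}$. For $\delta=c_1\sqrt{m/N}$ we have $m\delta\le\bar k\delta\le c_1$. Thus $g_\theta=f_{\rm lin}+\delta\sum_jb_j(\theta)\phi_j$ satisfies
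$$g_\theta'\ge\tau-4C_2c_1,\qquad |g_\theta-f_{\rm lin}|\le4c_1,\qquad |g_\theta|_1\le\tfrac58+4eC_2c_1\lambda .$$
For small $c_1$, all $g_\theta$ belong to $\mathcal F_{k,\lambda}$ and take values in $[1/4,3/4]$. By Lemma 6(b), the risk at $f=f_{\rm lin}$ is at least $c\,d(\bar k,\Lambda)/N$. □

**Corollary 10.** *Suppose that $I$ meets $(-1,1)$, and let $\gamma=\max\{\beta,1\}$. The minimax risk over all $\mu$ and all $f\in\mathcal H_\beta$ has order $N^{-2\gamma/(2\gamma+1)}$. RPR with $(k,\lambda)=(k_N,\lambda_N)$ attains this order if and only if*

*(a) $\min\{k,\Lambda\}\gtrsim N^{1/(3\beta)}$, when $\beta\le1$;*

*(b) $\min\{k,\Lambda\}\asymp N^{1/(2\beta+1)}$, when $\beta>1$ and $\rho<1$;*

*(c) $k\asymp N^{1/(2\beta+1)}$ and $\Lambda\gtrsim N^{1/(2\beta+1)}$, when $\beta>1$ and $\rho\ge1$.*

*Proof of Corollary 10.* The minimax lower bound is the classical one. Divide $I$ into $m=\lceil N^{1/(2\gamma+1)}\rceil$ equal cells. Add to $f_{\rm lin}$ a rescaled smooth bump of height $\pm\delta$ in each cell, where $\delta=c_1\sqrt{m/N}\le Cc_1m^{-\gamma}$. For small $c_1$ these functions belong to $\mathcal H_\beta$, and Lemma 6(a) applies at the cell midpoints.

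The rest follows from (9). Its second term never exceeds $N^{-2/3}$, which gives (a). For $\beta>1$, put $n_\beta=N^{1/(2\beta+1)}=o(N^{1/3})$. Optimality is then equivalent to $K\gtrsim n_\beta$ together with $d(\bar k,\Lambda)\lesssim n_\beta$. For $\rho\ne1$ these conditions are (b) and (c). For $\rho=1$, condition (c) suffices because $d(\bar k,\Lambda)\le k$. Conversely, $\Lambda\ge cn_\beta$ implies $d(\bar k,\Lambda)\ge cn_\beta\log(1+\bar k/(cn_\beta))$. This forces $\bar k\lesssim n_\beta$, and hence $k\lesssim n_\beta$. □

## V. Examples

### A. Example 1: on the score range

Table II evaluates Theorems 7 and 9 on three intervals. Each entry is an exact worst-case order. Rescaling the scores changes the rate, because the budget is imposed in the monomial basis.

TABLE II. EFFECT OF THE SCORE RANGE WHEN $k=N$

| | $I=[0,1/2]$ | $I=[0,1]$ | $I=[0,2]$ |
|---|---|---|---|
| Estimation error, $\lambda=N$ | $\log N/N$ | $\log^2N/N$ | $N^{-2/3}$ |
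| Risk over $\mathcal H_2$, $\log\lambda=N^{1/5}$ | $N^{-4/5}$ | $N^{-4/5}\log N$ | $N^{-2/3}$ |

### B. Example 2: on the choice of hyperparameters

Suppose that $I$ meets $(-1,1)$. If $\lambda$ grows at most polynomially in $N$, then (9) is at least of order $(\log N)^{-2\beta}$, whatever the degree. A search grid must therefore contain much larger budgets to give a polynomial rate over $\mathcal H_\beta$.

One sufficient grid is $(k,\lambda)=(j,e^j)$, $1\le j\le N$. Fit these models on half of the data and select one by squared error on the other half. Hold-out selection among $N$ estimates with values in $[0,1]$ has expected risk at most twice that of the best, plus $C\log(eN)/N$ [21, Theorem 7.1]. By Corollary 10, the selected model attains the minimax rate for every $\beta\ge1/3$, without knowledge of $\beta$, $M$ or $\mu$.

## VI. Conclusions and future work

This paper strengthens the consistency theorem of [1] to matching finite-sample upper and lower bounds, for every degree and every budget $\lambda\ge1$. The single function (1) governs both the distribution-free estimation error and the risk over smooth monotone classes.

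Two questions remain. First, our lower bounds use score distributions that may depend on $(k,\lambda,N)$, and the exact risk under a fixed score distribution may be smaller. Second, our constants depend on the interval, so the transition between the three regimes as $\rho\to1$ is not described.
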